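# A greedy alternating minimization algorithm for total variation deblurring in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that solves the total variation (TV) deblurring problem on $N$ pixels to relative error $\epsilon$ in $O(N\epsilon^{-1}\operatorname{polylog}(N/\epsilon))$ arithmetic operations. The bound holds for every periodic blur, every datum and every regularization parameter. Methods that alternate Fourier solves with shrinkage have worst-case bounds larger by a factor $\sqrt N$, and we show that this loss is real for the symmetric alternating minimization algorithm of Lei and Xie. Our algorithm keeps their penalty and momentum, but shrinks one pixel at a time and tracks the effect by sparse Fourier transforms. The same bound holds for multichannel TV, for TV-L1, and for $\ell_1$ and $\ell_\infty$ regression with convolution matrices. For sharp problems the dependence on $\epsilon$ is polylogarithmic. In general, a smaller power of $1/\epsilon$ would give the same improvement for sparse linear programs.

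## 1. Introduction

Total variation regularization [19] is a standard way to restore images with edges. When the blur is a periodic convolution, the usual solvers alternate a pixelwise shrinkage with a linear solve that the fast Fourier transform (FFT) diagonalizes. Examples are FTVd [26], the split Bregman method [9], and the accelerated symmetric alternating minimization (AM) algorithm of Lei and Xie [16]. One iteration costs $O(N\log N)$. We ask whether the whole problem can be solved at nearly this cost, whatever the blur and the noise level.

The published guarantees that we know do not achieve this. Splitting methods with exact linear solves have iteration bounds of order $\sqrt N/\epsilon$ for relative error $\epsilon$; see [13, Theorem 1.1]. Jacobs, Léger, Li and Osher [13] obtain a grid-independent bound of order $\epsilon^{-3/2}$ for denoising, with a constant that grows with the fidelity weight. The bound for proximal gradient deblurring [3] also grows with that weight. Reweighted least squares needs about $N^{1/3}$ solves at fixed accuracy [7], but the weights destroy the convolution structure.

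General methods leave a similar gap. Sherman's method [21] pays for an $\ell_\infty$ operator norm, which can be of order $\sqrt N$ for a Fourier projection. The matrix game algorithm of [15] is nearly optimal among deterministic methods that use only matrix-vector products, but after Euclidean rescaling its bound still contains a power of $N$. Sketching for structured regression [22] is designed for problems with few unknowns.

Lei and Xie state a bound of order $\epsilon^{-3/2}$ with no explicit dependence on $N$ [16, Theorem 4.2]. Their proof takes the Euclidean Lipschitz constant of a sum of $N$ pixel norms to be $1$, whereas it is $\sqrt N$. Section 5.1 shows that the statement fails. We obtain a guarantee of the intended kind, with a better exponent, by changing the geometry and the granularity of their iteration. Our contributions are the following.

- We solve TV deblurring to relative error $\epsilon$ in $\widetilde O(N/\epsilon)$ operations, with no assumption on conditioning, kernel support or sampling pattern. We also treat arbitrary Lipschitz pixel terms, sharp problems and Chebyshev approximation (Theorems 4.2 and 4.3).
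- We prove that, over every interval of steps of greedy coordinate descent, the squared change of the gradient is controlled by the decrease of the objective over that interval (Lemma 4.4). This decrease therefore pays for maintaining the gradient, although every column of the Hessian may be dense.
- We show that symmetric AM can need $\Omega(\sqrt N)$ iterations for every penalty parameter. We also show that improving our exponent of $1/\epsilon$ would improve it for general sparse linear programs (Section 5).

Several ingredients come from earlier work. The greedy rule is the Gauss–Southwell-$q$ rule [25]. Its link with $\ell_1$ geometry is developed in [17, 14], with acceleration in [23], and with gradient estimates costing $O(N\log N)$ per step in [24]. Our outer iteration is Güler's method [10] in the Bregman form of [6, Section 2.3], with an entropy of the kind used in [20]. Refreshing estimates on dyadic scales is an idea used in [5, 6], and Clark's CLEAN [8] is a heuristic precursor with two scales. Lemma 3.1 uses standard sparse Fourier techniques [11, 12, 1].

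Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 proves the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. TV model

Let $\Gamma=(\mathbb Z/n\mathbb Z)^d$ with $n\ge2$, and let $N=n^d$. For a field $z:\Gamma\to\mathbb R^m$, let $|z_i|$ be the Euclidean norm at pixel $i$, and let $\|z\|_p$ be the $\ell_p$ norm of $(|z_i|)_{i\in\Gamma}$. A *convolution* is a linear map between fields that commutes with translations. Its kernel and its Fourier symbol are matrix valued. The dimension $d$ and all numbers of channels are fixed.

We consider

$$\min_x\Big\{\Phi(x):=h(Dx)+g(x)\Big\},\qquad h(z)=\sum_{i\in\Gamma}h_i(z_i),\qquad g(x)=\frac\mu2\|\mathcal Kx-f\|_2^2. \tag{2.1}$$

Here $0\le\mu\le\infty$, and $\mu=\infty$ means the constraint $\mathcal Kx=f$.

**Assumption 2.1.** The operators $D$ and $\mathcal K$ are convolutions. Each $h_i$ is convex and $1$-Lipschitz, and its proximal maps cost $O(1)$ operations. The minimum $\Phi^*$ is finite and attained.

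For relative error bounds we also require a given field $a$ and a fixed $c\in(0,1]$ such that

$$c|w-a_i|\le h_i(w)\le|w-a_i|\quad\text{for all }i,w. \tag{2.2}$$

Isotropic TV deblurring has $h_i=|\cdot|$, with $D$ the periodic forward difference gradient. After division of $\Phi$ by a constant, (2.2) also covers anisotropic TV and TV-L1. For the latter, the blur becomes an extra channel of $D$. Reconstruction from an arbitrary set of Fourier samples is a case with $\mu=\infty$.

We count exact arithmetic operations on reals. Elementary functions, rounding and sampling of polynomially bounded integers have unit cost. The notation $\widetilde O$ hides constants depending on $d$, $c$ and the channel numbers. It also hides fixed powers of the logarithms of $N$, $1/\epsilon$, the iteration count and $1/\delta$, where $\delta$ is the failure probability.

### 2.2. The symmetric alternating minimization algorithm

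For $\beta>0$, let $x(z)$ be the least-norm minimizer in

$$q(z):=\min_x\Big\{g(x)+\frac\beta2\|z-Dx\|_2^2\Big\},$$

and put $F=h+q$ and $F^*=\inf F$. The minimization separates over frequencies, so $x(z)$ costs $O(N\log N)$ operations. The function $q$ is a convex quadratic with $\nabla q(z)=\beta(z-Dx(z))$.

For finite $\mu$, its Hessian is $Q=\beta(I-D\mathcal W^\dagger D^T)$, where $\mathcal W=D^TD+(\mu/\beta)\mathcal K^T\mathcal K$. For $\mu=\infty$, the operator $I-Q/\beta$ is the orthogonal projection onto $D(\ker\mathcal K)$. In both cases

$$Q\text{ is a convolution and }0\preceq Q\preceq\beta I. \tag{2.3}$$

We tabulate its symbol once. Since $h_i(w')\le h_i(w)+\frac1{2\beta}+\frac\beta2|w'-w|^2$, we have

$$F(Dx)\le\Phi(x),\qquad \Phi(x(z))\le F(z)+\frac N{2\beta}. \tag{2.4}$$

Let $t_0=0$ and $t_k=(1+\sqrt{1+4t_{k-1}^2})/2$. Then $t_k^2-t_k=t_{k-1}^2$, so $\sum_{j\le k}t_j=t_k^2$. Also $(k+1)/2\le t_k\le t_{k-1}+1\le k$ for $k\ge1$.

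> **Algorithm 1: Symmetric AM [16].** Set $\widehat z^1=z^0$. For $k=1,2,\dots$:
>
> **Step 1.** Compute $\overline x^k=x(\widehat z^k)$.
>
> **Step 2.** Compute $z^k=\operatorname{prox}_{h/\beta}(D\overline x^k)$ and $x^k=x(z^k)$.
>
> **Step 3.** Set $\widehat z^{k+1}=z^k+\frac{t_k-1}{t_{k+1}}(z^k-z^{k-1})$.

This is the accelerated proximal gradient method [2] for $F$. The bound (2.4) calls for $\beta$ proportional to $N$, which produces the factor $\sqrt N$ in the iteration count.

### 2.3. An entropy distance

Fix a field $z^0$ and a radius $R>0$. Put $\tau=R/N$ and $\ell=\ln(1+N)>1$, and define

$$\psi(t)=\tau\big[(t+\tau)\ln(1+t/\tau)-t\big],\qquad \omega(z)=\sum_i\psi(|z_i-z_i^0|),$$

$$V(y,z)=\omega(y)-\omega(z)-\langle\nabla\omega(z),y-z\rangle.$$

**Lemma 2.2.** *We have $0\preceq\nabla^2\omega\preceq I$. Suppose $z^0=0$. Let $\rho=\|y-z\|_1$, and let $M$ and $M_0$ be the larger and the smaller of $\|y\|_1,\|z\|_1$. Then*

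$$\frac{\tau\rho^2}{2(R+M)}\le V(y,z)\le2\tau\rho\ln(1+M/\tau),\qquad \rho\le R+M_0+\frac{4V(y,z)}\tau.$$

*Moreover, $V(y,0)\le\tau R\ell$ if $\|y\|_1\le R$.*

*Proof.* We have $\psi'(t)=\tau\ln(1+t/\tau)$. At $|w|=t$, the Hessian of $\psi(|w|)$ has eigenvalues $\psi''(t)$ and $\psi'(t)/t$, both in $[\tau/(\tau+t),1]$. By Cauchy–Schwarz,

$$\langle s,\nabla^2\omega(w)s\rangle\ge\sum_i\frac{\tau|s_i|^2}{\tau+|w_i|}\ge\frac{\tau\|s\|_1^2}{R+\|w\|_1}.$$

Integration along the segment from $z$ to $y$ gives the lower bound. The upper bounds follow from $V(y,z)\le\langle\nabla\omega(y)-\nabla\omega(z),y-z\rangle$ and $\psi(t)\le t\psi'(t)$. Finally, if $\rho\ge R+M_0$, then $R+M\le2\rho$, so $V(y,z)\ge\tau\rho/4$. ∎

## 3. A greedy alternating minimization algorithm

The factor $\tau=R/N$ in Lemma 2.2 will cancel the factor $N$ in $\beta$. Algorithm 2 therefore measures momentum with $V$.

> **Algorithm 2: Accelerated greedy AM.** Input $z^0,R,\beta$. Set $v^0=z^0$. For $k=1,2,\dots$:
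>
> **Step 1.** Define $T_kz=z^{k-1}+t_k(z-z^{k-1})$ and $r_k(z)=\beta t_k^{-2}V(T_kz,v^{k-1})$.
>
> **Step 2.** Starting from $z^{k-1}$, apply Greedy$(\theta)$ to $F_k=F+r_k$ successively for $\theta=\beta\tau2^{-j}$, $j=0,\dots,\lceil\log_2(100k^3)\rceil$. Call the result $z^k$.
>
> **Step 3.** Set $v^k=T_kz^k$ and $x^k=x(z^k)$.

With $V(y,z)=\frac12\|y-z\|_2^2$, the term $r_k$ would be $\frac\beta2\|z-\widehat z^k\|_2^2$, with the extrapolation of Algorithm 1. With our $V$ it is still convex and separable over pixels, and its Hessian is at most $\beta I$.

We now describe Greedy$(\theta)$ for $G=F+r$, where $r=r_k$. It keeps a point $z$ and an estimate $\gamma$ of $\nabla q(z)$. At each pixel define

$$\phi_i(s)=\langle\gamma_i+\nabla_ir(z),s\rangle+h_i(z_i+s)-h_i(z_i),$$

$$s_i=\arg\min_s\{\phi_i(s)+\beta|s|^2\},\qquad p_i=-\phi_i(s_i)-\beta|s_i|^2.$$

We call $p_i$ the *score*. For isotropic TV, finding $s_i$ takes one shrinkage.

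> **Procedure Greedy$(\theta)$.** Compute $\gamma=\nabla q(z)$ exactly, and put the scores in a heap. While $\max_ip_i\ge4\theta^2/\beta$:
>
> **Step 1.** At a pixel of largest score, replace $z_i$ by $z_i+s_i$.
>
> **Step 2.** Update $\gamma$ by (3.2) below. Recompute the score wherever $z$ or $\gamma$ has changed.

An exact update in Step 2 would be a full minimization over $x$ after every pixel, which is far too expensive. We use the following *sparse product* instead.

**Lemma 3.1.** *Let $Q$ satisfy (2.3), with tabulated symbol. Given the nonzero entries of a field $u$ and numbers $\theta,S,\delta>0$, one can compute the nonzero entries of a random field $w$ in*

$$\big(1+|\operatorname{supp}u|+S/\theta^2\big)\operatorname{polylog}\big(N+\delta^{-1}+\beta\|u\|_1/\theta\big)$$

*operations, such that if $\|Qu\|_2^2\le S$, then $\|w-Qu\|_\infty\le\theta$ with probability at least $1-\delta$.*

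Let $y^0,y^1,\dots$ be the points visited by Greedy$(\theta)$, and let $p^t$ be the score selected in the step from $y^{t-1}$ to $y^t$. After step $t$, let $2^j$ be the largest power of two dividing $t$. Compute a sparse product $w^t$ with

$$u=y^t-y^{t-2^j},\qquad S=24\beta\sum_{t-2^j<t'\le t}p^{t'},\qquad \text{accuracy }\frac\theta{2(j+1)^2}, \tag{3.1}$$

and set

$$\gamma\leftarrow\gamma+w^t-\sum_{l=0}^{j-1}w^{t-2^l}. \tag{3.2}$$

Thus $\gamma-\nabla q(y^0)$ is a sum of one sparse product for each interval in the binary decomposition of $(0,t]$.

The $\nu$-th sparse product of the whole run uses fresh randomness and failure probability $\delta/(2\nu^2)$. We say that it *errs* if its hypothesis $\|Qu\|_2^2\le S$ holds and its conclusion fails. With probability at least $1-\delta$, no product errs.

## 4. Convergence analysis

The first theorem gives the rate and the cost of Algorithm 2. The iterates $z^k$ use only $\nabla q$ and $Q$, so the theorem applies to any convex quadratic $q$ satisfying (2.3).

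**Theorem 4.1.** *Put $E=\beta R^2\ell/N$. Suppose $F(z^0)-F^*\le E$. Suppose also that a field $u$ and an integer $K\ge1$ satisfy $\|u-z^0\|_1\le R$ and $K^2(F(u)-F^*)\le E$. With probability at least $1-\delta$, the first $K$ iterations of Algorithm 2 take $\widetilde O(NK)$ operations, and*

$$F(z^K)-F^*\le\frac{16\beta R^2\ell}{N(K+1)^2}. \tag{4.1}$$

*On the same event, $\bar z=t_K^{-2}\sum_{k=1}^Kt_kz^k$ satisfies*

$$\|\nabla q(\bar z)\|_\infty\le1+O(\beta\tau\ell/K^2). \tag{4.2}$$

A suitable penalty gives a bound for the original problem.

**Theorem 4.2.** *Let Assumption 2.1 hold. Suppose $\|D(x^0-x^*)\|_1\le R$ for a minimizer $x^*$, and $\Phi(x^0)-\Phi^*\le R$. For $0<\epsilon\le1$, run Algorithm 2 with*

$$z^0=Dx^0,\qquad K=\lceil17\sqrt\ell/\epsilon\rceil,\qquad\beta=\frac{NK}{R\sqrt\ell}.$$

*With probability at least $1-\delta$, it takes $\widetilde O(N/\epsilon)$ operations and gives $\Phi(x^K)-\Phi^*\le\epsilon R$.*

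Our main result needs neither a starting point nor a radius.

**Theorem 4.3.** *Let $0<\epsilon\le1$. Each of the following holds with probability at least $1-\delta$, with bounds independent of $D,\mathcal K,a,f$ and $\mu$.*

1. *Under Assumption 2.1 and (2.2), one can find $x$ with $\Phi(x)\le(1+\epsilon)\Phi^*$ in $\widetilde O(N/\epsilon)$ operations.*
2. *Suppose in addition that $\kappa\ge1$ is given, and that for every $x$ some minimizer $x^*$ satisfies $\|D(x-x^*)\|_1\le\kappa(\Phi(x)-\Phi^*)$. Then $\widetilde O(N\kappa)$ operations suffice.*
3. *For every convolution $D$ and field $a$, one can minimize $\|Dx-a\|_\infty$ within a factor $1+\epsilon$ in $\widetilde O(N/\epsilon)$ operations.*

Part 2 covers exact recovery. Take $h=\|\cdot\|_1$ and $\mu=\infty$, and let $x^*$ be feasible with $Dx^*$ supported on $J$. Assume the null space property $\|(Dw)_J\|_1\le\varrho\|(Dw)_{J^c}\|_1$ on $\ker\mathcal K$, with $\varrho<1$. The triangle inequality then gives the hypothesis with $\kappa=(1+\varrho)/(1-\varrho)$. Restarting under such a condition is standard [18].

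### 4.1. Proof of Lemma 3.1

We treat each channel of $Qu$ separately, which changes $\theta$ and $\delta$ by constant factors. Let $y$ be one channel, so that $\|y\|_2^2\le S$. Write $\mathbf e(t)=\exp(2\pi\mathrm it)$ and $\hat y(\xi)=\sum_jy_j\mathbf e(\xi\cdot j/n)$. For $t\in\mathbb R^d/\mathbb Z^d$, let $\|t\|$ be the sup-norm distance to $0$.

We construct a trial whose output satisfies $\Pr(|w_i-y_i|>\theta)\le1/10$ for each $i$. The coordinatewise median of $O(\log(N/\delta))$ independent trials then proves the lemma.

*Hashing.* Let $b=\lceil C(1+S\ell^2/\theta^2)^{1/d}\rceil$, with $C$ a large constant. If $b\ge n$, a full FFT is within the budget. Otherwise put $M=8d^2b$ and

$$H(t)=\prod_{l=1}^d\Big(\frac1b\sum_{\nu=0}^{b-1}\mathbf e(\nu t_l)\Big)^d=\sum_{k\in\{0,\dots,db-1\}^d}c_k\,\mathbf e(k\cdot t).$$

The $c_k$ are nonnegative and sum to one, and $|H(t)|\le\min\{1,(2b\|t\|)^{-d}\}$. If $\|t\|\le1/(2M)$, then $|H(t)-1|\le\pi/8$, so $|H(t)|\ge1/2$.

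Choose $\xi\in\Gamma$ and $A\in GL_d(\mathbb Z/n\mathbb Z)$ independently and uniformly. Since $n$ has at most $\log_2n$ prime factors,

$$\prod_{p\mid n}(1-1/p)\ge\frac1{1+\log_2n}. \tag{4.3}$$

A uniform matrix is therefore invertible with probability at least $(1+\log_2n)^{-d}$. Rejection sampling with $O(\ell^d)$ attempts fails with probability at most $1/20$, in which case the trial returns zero.

Put $\sigma(j)=Aj/n$, and let the *bucket* $o(j)$ be a nearest point to $\sigma(j)$ in $M^{-1}\mathbb Z^d/\mathbb Z^d$, with a fixed rule for ties. Let the shift $\eta$ range over $0$ and the coordinate vectors multiplied by $2^\nu$, $0\le\nu\le\lceil\log_2n\rceil$. For each shift and bucket define

$$Y_\eta(o)=\sum_kc_k\,\hat y(\xi+\eta+A^Tk)\,\mathbf e(-k\cdot o)=\sum_jy_j\,\mathbf e\big((\xi+\eta)\cdot j/n\big)H(\sigma(j)-o). \tag{4.4}$$

*Collisions.* Fix $i\ne j$, and let $r>1$ be the order of $j-i$ in $\Gamma$. The group $GL_d(\mathbb Z/n\mathbb Z)$ acts transitively on elements of order $r$. Indeed, modulo a prime power, every vector is a power of the prime times the first column of an invertible matrix, and the Chinese remainder theorem gives the general case.

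There are $r^d\prod_{p\mid r}(1-p^{-d})$ elements of order $r$. The grid $r^{-1}\mathbb Z^d/\mathbb Z^d$ has at most $(3rs)^d$ nonzero points within distance $s$ of $0$, as there are none for $s<1/r$. By (4.3),

$$\Pr\big(\|\sigma(j)-\sigma(i)\|\le s\big)\le(3s)^d(1+\log_2n).$$

Also $|H(\sigma(j)-o(i))|\le\min\{1,(b\|\sigma(j)-\sigma(i)\|)^{-d}\}$. Integrating the tail probabilities gives

$$\mathbb E|H(\sigma(j)-o(i))|^2\le2(3/b)^d(1+\log_2n).$$

By orthogonality in $\xi$, the terms $j\ne i$ in $Y_\eta(o(i))$ have a sum with second moment $O(S\ell/b^d)$. There are $O(\ell)$ shifts. For large $C$, Markov's inequality shows that all these sums have modulus at most $\theta/40$, with probability at least $19/20$. Call this the good event for $i$.

*Computation.* We compute (4.4) with error at most $\theta/40$. Each value of $\hat y$ is a row of the tabulated symbol applied to $\hat u$, so it suffices to find

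$$\hat u(\xi+\eta+A^Tk)=\sum_ju_j\,\mathbf e\big((\xi+\eta)\cdot j/n\big)\,\mathbf e(k\cdot o(j))\,\mathbf e\big(k\cdot(\sigma(j)-o(j))\big)$$

with error $\theta/(40\beta)$. With the shortest representative of $\sigma(j)-o(j)$, the last factor has phase at most $\pi/8$. Replace it by its Taylor polynomial of degree $L=\lceil\log_2(2+40\beta\|u\|_1/\theta)\rceil$. The total error is at most $2^{-L}\|u\|_1$.

The polynomial has at most $(L+1)^d$ monomials in $k$. Each needs one pass over $\operatorname{supp}u$ and one FFT of size $M^d=O(b^d)$. One more FFT per shift gives approximations $\widetilde Y_\eta(o)$ for all buckets.

*Decoding.* Assume the good event for $i$, and suppose $|y_i|>\theta$. Then each $\widetilde Y_\eta(o(i))$ equals the term $j=i$ of (4.4) up to relative error $1/10$. The phases of $\widetilde Y_\eta/\widetilde Y_0$ therefore give $2^\nu i_l/n$ modulo $1$, for all $\nu$ and $l$, with error less than $1/8$.

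Start from the largest $\nu$ and move downward. Of the two halves modulo $1$ of the current estimate, choose the one nearer to the next measured phase. The correct half is within $3/16$ of that phase and the other is at least $5/16$ away, so the error halves each time. The final error is below $1/(8n)$, and rounding recovers $i$.

The trial applies this rule in every bucket $o$ where the phases are defined. If the decoded index $i$ has $o(i)=o$, it sets

$$w_i=\operatorname{Re}\frac{\widetilde Y_0(o)\,\mathbf e(-\xi\cdot i/n)}{H(\sigma(i)-o)}.$$

All other entries are zero. On the good event for $i$, either $i$ is reported with error at most $\theta/10$, or it is not reported and $|y_i|\le\theta$. This is the required trial. ∎

### 4.2. Proof of Theorem 4.1

Assume that no sparse product errs. Write $\|s\|_Q^2=\langle s,Qs\rangle$ and $B_r(y,z)=r(y)-r(z)-\langle\nabla r(z),y-z\rangle$. The next lemma is the central estimate.

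**Lemma 4.4.** *Throughout Greedy$(\theta)$ we have $\|\gamma-\nabla q(z)\|_\infty\le\theta$, and for all times $t'<t''$,*

$$\|Q(y^{t''}-y^{t'})\|_2^2\le24\beta\sum_{t'<t\le t''}p^t\le48\beta\big(G(y^{t'})-G(y^{t''})\big). \tag{4.5}$$

*The procedure stops. If it decreases $G$ by $\Delta$, its cost is $N+\beta\Delta/\theta^2$ up to logarithmic factors. Its output $z$ satisfies*

$$G(y)\ge G(z)+B_r(y,z)-\frac{4N\theta^2}\beta-5\theta\|y-z\|_1\quad\text{for all }y. \tag{4.6}$$

*Proof.* Consider a point $z$ at which $\gamma$ has error at most $\theta$. Optimality of $s_i$ gives $\phi_i(s)\ge\phi_i(s_i)-2\beta\langle s_i,s-s_i\rangle$. Taking $s=0$, and then a general $s$, we obtain

$$\beta|s_i|^2\le p_i,\qquad-\phi_i(s)\le p_i+2\sqrt{\beta p_i}\,|s|.$$

Up to an error of modulus at most $\theta\|y-z\|_1$, the difference $G(y)-G(z)$ equals

$$\sum_i\phi_i(y_i-z_i)+\tfrac12\|y-z\|_Q^2+B_r(y,z).$$

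Let $p$ be the largest score. If $y$ differs from $z$ in at most $\nu$ pixels, it follows that

$$\tfrac12\|y-z\|_Q^2+B_r(y,z)\le G(y)-G(z)+\nu p+(2\sqrt{\beta p}+\theta)\|y-z\|_1. \tag{4.7}$$

Whenever a step is taken, $\theta\le\frac12\sqrt{\beta p}$, so $\theta|s_i|\le p/2$. For this step, the left side of (4.7) lies in $[0,\beta|s_i|^2]$. Hence

$$\tfrac12p^t\le G(y^{t-1})-G(y^t)\le\tfrac52p^t,\qquad\|y^t-y^{t-1}\|_1\le\sqrt{p^t/\beta}. \tag{4.8}$$

We now argue by induction. Suppose $\gamma$ was accurate at $y^0,\dots,y^{t''-1}$. Among the steps in $(t',t'']$, choose one with the *smallest* selected score $p$, and let $z$ be the point just before it. Let $P_1$ be the sum of the selected scores in this interval before that step, and let $P_2$ be the sum of the remaining ones.

Apply (4.7) at $z$, first with $y=y^{t'}$ and then with $y=y^{t''}$. Since $p\le\sqrt{p\,p^t}\le p^t$ throughout the interval, (4.8) gives

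$$\tfrac12\|y^{t'}-z\|_Q^2\le\tfrac52P_1+P_1+\tfrac52P_1,\qquad\tfrac12\|y^{t''}-z\|_Q^2\le P_2+\tfrac52P_2.$$

Thus $\|y^{t''}-y^{t'}\|_Q^2\le24(P_1+P_2)$. Together with $Q^2\preceq\beta Q$ and (4.8), this proves (4.5).

In particular, the bound $S$ in (3.1) is valid at time $t''$. The intervals of a binary decomposition have distinct lengths, so the error of $\gamma$ at $y^{t''}$ is at most $\sum_{j\ge0}\theta/(2(j+1)^2)<\theta$. This completes the induction.

Each step decreases $G$ by at least $2\theta^2/\beta$, and $G\ge F^*$, so the procedure stops. At that moment $p<4\theta^2/\beta$, and (4.7) with $\nu=N$ gives (4.6).

For the cost, consider a dyadic interval with score sum $P$. It contains at most $\beta P/(4\theta^2)$ steps, and its displacement $u$ satisfies $\beta\|u\|_1/\theta\le\beta P/\theta^2$. Up to logarithmic factors, its sparse product therefore costs $\beta P/\theta^2$. The result is added to $\gamma$ once and subtracted at most once, so the heap updates obey the same bound. Dyadic intervals of equal length are disjoint, and the sum of all selected scores is at most $2\Delta$. Summing over the logarithmically many lengths and adding the initialization proves the claim. ∎

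*Proof of Theorem 4.1.* Translate so that $z^0=0$, and note that $E=\beta\tau R\ell$.

*The rate.* Put

$$E_k=t_k^2(F(z^k)-F^*)+\beta V(u,v^k).$$

By Lemma 2.2, $E_0\le E$. We have $B_{r_k}(y,z)=\beta t_k^{-2}V(T_ky,T_kz)$. Apply (4.6) to the last call in iteration $k$, with $y=(1-1/t_k)z^{k-1}+u/t_k$, so that $T_ky=u$. Multiplying by $t_k^2$ and using convexity of $F$ and $r_k\ge0$, we get

$$E_k\le E_{k-1}+t_k(F(u)-F^*)+\frac{4Nt_k^2\theta^2}\beta+5t_k\theta\|u-v^k\|_1.$$

Here $t_k\theta\le\beta\tau/(100k^2)$. Lemma 2.2 gives $\|u-v^k\|_1\le2R+4E_k/(\beta\tau)$. The last two terms thus total at most $(E_k+E)/(5k^2)$, and

$$\Big(1-\frac1{5k^2}\Big)(E_k+E)\le E_{k-1}+E+t_k(F(u)-F^*).$$

Now $\prod_k(1-\frac1{5k^2})\ge1-\pi^2/30>2/3$, and $\sum_{k\le K}t_k(F(u)-F^*)\le E$. Therefore $E_k\le4E$ for all $k\le K$, which proves (4.1).

*The cost.* By Lemma 2.2, $\|v^k\|_1\le19R\ell$ for $k\le K$. Each $z^k$ is a convex combination of $v^0,\dots,v^k$, so it obeys the same bound. Hence $\beta V(z^{k-1},v^{k-1})=O(E\ell)$.

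We also have $t_k^2(F(z^{k-1})-F^*)\le16E$. This holds by hypothesis for $k=1$, and by $t_k\le2t_{k-1}$ for $k\ge2$. Since $T_kz^{k-1}=z^{k-1}$,

$$t_k^2\big(F_k(z^{k-1})-F^*\big)=O(E\ell). \tag{4.9}$$

Every point $y$ visited in iteration $k$ has $F_k(y)\le F_k(z^{k-1})$. Thus $\beta V(T_ky,v^{k-1})=O(E\ell)$, and Lemma 2.2 gives $\|T_ky\|_1=O(R\ell^2)$. For any two such points, the lower bound in that lemma yields

$$B_{r_k}(y,z)\ge\frac{\beta\|y-z\|_1^2}{CN\ell^2}, \tag{4.10}$$

where $C$ is an absolute constant.

We claim that every call Greedy$(\theta)$ has $\Delta=O(N\ell^2\theta^2/\beta)$. For the first call, $\theta=\beta\tau$, and this follows from (4.9). For a later call, the starting point satisfies (4.6) with $2\theta$ in place of $\theta$. By (4.10),

$$\Delta\le\frac{16N\theta^2}\beta+\max_{\rho\ge0}\Big\{10\theta\rho-\frac{\beta\rho^2}{CN\ell^2}\Big\}=O\Big(\frac{N\ell^2\theta^2}\beta\Big).$$

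There are $O(K\log(2K))$ calls, each with $O(N\ell^2)$ steps. All logarithms suppressed in Lemma 4.4 are therefore $O(\log(NK/\delta))$, and the total cost is $\widetilde O(NK)$.

*The gradient bound.* At the end of iteration $k$, we have $|s_i|\le2\theta/\beta$ and

$$-(\gamma_i+\nabla_ir_k(z^k)+2\beta s_i)\in\partial h_i(z_i^k+s_i).$$

Since $h_i$ is $1$-Lipschitz, $\|\nabla q(z^k)+\nabla r_k(z^k)\|_\infty\le1+5\theta$. Average these inequalities with weights $t_k/t_K^2$. The gradient of $q$ is affine, and the terms $t_k\nabla r_k(z^k)=\beta(\nabla\omega(v^k)-\nabla\omega(v^{k-1}))$ telescope. Finally, $\|\nabla\omega(v^K)\|_\infty=O(\tau\ell)$, and the numbers $t_k\theta$ sum to $O(\beta\tau)$. This proves (4.2). ∎

### 4.3. Proof of Theorem 4.2

Take $u=Dx^*$. The chosen penalty gives $E=KR\sqrt\ell$ and $N/(2\beta)=R\sqrt\ell/(2K)$. By (2.4),

$$\Phi^*-\frac N{2\beta}\le F^*\le F(u)\le\Phi^*.$$

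Hence $K^2(F(u)-F^*)\le E$ and $F(z^0)-F^*\le R+N/(2\beta)\le E$. Theorem 4.1 and (2.4) give

$$\Phi(x^K)-\Phi^*\le\frac{16R\sqrt\ell}K+\frac{R\sqrt\ell}{2K}\le\epsilon R.\qquad∎$$

### 4.4. Proof of Theorem 4.3

In each part, we divide the failure probability among logarithmically many runs.

*Part 1.* Let $\|z\|_*$ be the sum of the absolute values of all real and imaginary parts in the unitary Fourier transform of $z$. Then

$$\|z\|_2\le\|z\|_*\le\sqrt{2mN}\,\|z\|_2,\qquad\|z\|_2\le\|z\|_1\le\sqrt N\,\|z\|_2.$$

Let $x^0$ minimize $\|Dx-a\|_*+g(x)$. This problem separates into convex quadratic programs of fixed size, one for each pair of opposite frequencies. Each is solved in $O(1)$ operations by enumerating the active sets in its optimality conditions. By (2.2), $\Phi(x^0)=O(N)\Phi^*$. If $\Phi(x^0)=0$, we are done.

At any point with value $U>0$, condition (2.2) allows $R=2U/c$ in Theorem 4.2. Run it with additive error $U/4$. If the new value is at most $U/2$, restart from the new point. This happens $O(\log N)$ times. Otherwise $\Phi^*>U/4$, and a last run with additive error $\epsilon U/4$ gives the result.

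*Part 2.* Part 1 gives $x$ with $\Phi(x)\le2\Phi^*$. Its gap is at most the known number $U=\Phi(x)/2\le\Phi^*$. Theorem 4.2, with radius $\kappa U$ and accuracy $1/(2\kappa)$, halves this bound on the gap in $\widetilde O(N\kappa)$ operations. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times.

*Part 3.* Assume $\epsilon\le1/2$. Let $\Pi$ be the orthogonal projection onto the range of $D$, which is a convolution. After subtracting a least-squares solution, we may assume $\Pi a=0$ and $a\ne0$. The optimal value $\lambda^*$ then lies in $[\|a\|_2/\sqrt N,\|a\|_2]$.

We construct a test that finds a residual of norm at most $(1+\epsilon)\lambda$ whenever $\lambda^*\le(1-\epsilon)\lambda$. Scale so that $\lambda=1$, and take

$$h(z)=\|z\|_1,\qquad q(z)=\tfrac12\|\Pi z\|_2^2-\langle a,z\rangle,\qquad\beta=1.$$

An optimal residual $w=Dx^*-a$ satisfies $a=\Pi w-w$. If $\|w\|_\infty\le1-\epsilon$, then

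$$F(z)=\|z\|_1+\langle w,z\rangle+\tfrac12\|\Pi z\|_2^2-\langle w,\Pi z\rangle\ge\epsilon\|z\|_1-N/2.$$

As $F(0)=0$, Theorem 4.1 applies with $z^0=0$, $R=N/\epsilon$ and $u$ a minimizer of $F$. By (4.2), some $K=O(\sqrt\ell/\epsilon)$ gives $\|\Pi\bar z-a\|_\infty\le1+\epsilon$. Take $x=D^\dagger\bar z$.

The test reports failure if it exceeds its operation budget or if this residual is too large. Failure implies $\lambda^*>(1-\epsilon)\lambda$. Bisection on a geometric grid of ratio $1+\epsilon$ now gives the approximation factor $(1+\epsilon)^2/(1-\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

## 5. Lower bounds

### 5.1. Comparison with symmetric AM

The factor $\sqrt N$ cannot be removed from Algorithm 1 by tuning its penalty, even for denoising.

**Proposition 5.1.** *Consider isotropic TV with $d=2$, $\mathcal K=I$ and $\mu=1/2$. Let $\chi_i=\sin(2\pi i_1/n)$ and $f=\mathbf 1_{\{0\}}+\chi/n$. For every $\beta>0$, Algorithm 1 started at $z^0=Df$ satisfies*

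$$\Phi(x^k)\ge1>2\Phi^*\qquad\text{for }1\le k\le n/2000-1.$$

*Proof.* We may assume $n\ge4000$. We have $\Phi^*\le\Phi(0)=3/8$ and $F(z^0)\le\|Df\|_1\le(2+\sqrt2)+4<8$. The proximal gradient inequality [2, Lemma 2.3] gives

$$F(z^k)+\tfrac\beta2\|z^k-z^{k-1}\|_2^2\le F(z^{k-1})+\tfrac\beta2\|\widehat z^k-z^{k-1}\|_2^2.$$

The momentum coefficients lie in $[0,1]$, so the left side stays below $8$. Both $\|z^k-z^{k-1}\|_2$ and $\|z^k-Dx^k\|_2$ are therefore at most $4/\sqrt\beta$.

If $\sqrt\beta\ge n/144$, the spike survives:

$$|(Dx^k)_0|\ge|(Df)_0|-\frac{4(k+1)}{\sqrt\beta}\ge\sqrt2-\frac1n-\frac{576}{2000}>1.$$

If $\sqrt\beta<n/144$, the wave survives. The normal equation is $f-x^k=2\beta D^T(Dx^k-z^k)$, and $\|D\chi\|_2\le\sqrt2\pi$. Hence $\langle f-x^k,\chi\rangle\le8\sqrt2\pi\sqrt\beta<n/4$. Since $\langle f,\chi\rangle=n/2$, we get $\langle x^k,\chi\rangle>n/4$.

On the other hand, $D^TD\chi=4\sin^2(\pi/n)\chi$ and $\|D\chi\|_\infty\le2\sin(\pi/n)$. Thus

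$$\langle x^k,\chi\rangle\le\frac{\|Dx^k\|_1}{2\sin(\pi/n)}\le\frac n4\|Dx^k\|_1.$$

In both cases $\|Dx^k\|_1>1$. ∎

In this example the penalized objective stays below $8$, and the minimizers of $F$ are within Euclidean distance $9$ of $z^0$. The iteration bound of [16, Theorem 4.2] for error $1/2$ would then be independent of $n$, which the proposition excludes.

### 5.2. Comparison with sparse linear programming

Let $A\in\{0,\pm1\}^{s\times s}$ have at most four nonzero entries in each row and column, and suppose $Ay=b$ has a solution in $[0,1]^s$. Consider the task

$$\text{find }y\in[0,1]^s\text{ with }\|Ay-b\|_1\le\epsilon s. \tag{5.1}$$

Accelerated projected gradient descent solves it in $O(s/\epsilon)$ operations. We know of no algorithm with cost $s^{1+o(1)}\epsilon^{-\alpha}$ for any $\alpha<1$.

**Proposition 5.2.** *Problem (5.1) reduces, in $\widetilde O(s)$ operations, to Theorem 4.3(1) with $d=1$, four channels, $N=O(s\log^2s)$ and relative error $\Omega(\epsilon/\log^4s)$. A cost of $N^{1+o(1)}\epsilon^{-\alpha}$ in that theorem would therefore give the same exponent $\alpha$ for (5.1).*

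*Proof.* Pad $s$ to a power of two. Two rounds of Euler splitting divide the bipartite graph of $A$ into four matchings. Hence $(Ay)_i=\sum_{r=1}^4\sigma_{r,i}y_{\pi_r(i)}$, with permutations $\pi_r$ and coefficients $\sigma_{r,i}\in\{0,\pm1\}$.

By Beneš' construction [4], each $\pi_r$ is a product of $O(\log s)$ permutations that each change only one fixed binary digit. The factors can be found in $O(s\log s)$ operations. Introduce a vector in $[0,1]^s$ for each intermediate permuted copy of $y$.

Every equation is now one component of a translation-invariant linear form on $\mathbb Z/s\mathbb Z$ with at most four terms. These forms are the differences of consecutive copies at shifts $0$ or $\pm2^j$, and the $3^4$ signed sums of the last copies. Let $L=O(\log s)$ bound both the number of vectors and the number of forms.

Put $N=L^2s$. Store vector $l$ at positions $L^2i+l$ of a scalar field $x$, and assign form $j$ to positions $L^2i+Lj$, where $0\le j,l<L$. The differences $Lj-l$ are distinct modulo $L^2$. So one scalar convolution $B$, whose kernel has $\ell_1$ norm at most $4L$, evaluates all the forms when $x$ vanishes at its unused positions.

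The system now says that each entry of $(x,Bx)$ lies in a given interval. We use $[0,1]$ for unknowns, single points for equations and unused entries of $x$, and $[-4L,4L]$ for the other entries of $Bx$. For any interval,

$$\tfrac12\big(|t-a_-|+|t-a_+|\big)=\tfrac12(a_+-a_-)+\operatorname{dist}(t,[a_-,a_+]).$$

Summing these terms gives an instance of (2.1) and (2.2) with $D=(I,I,B,B)$ and $\mu=0$. Its optimal value is $O(LN)$, and $\Phi-\Phi^*$ is the total distance to the intervals.

Take a solution with relative error $\epsilon'$, and project each entry of $x$ onto its interval. This multiplies the total distance by at most $1+4L$. Adding the errors along the chains of copies gives $\|Ay-b\|_1=O(\epsilon'L^4s)$. ∎

## 6. Conclusions

Periodic TV deblurring can be solved to relative error $\epsilon$ at the cost of $\widetilde O(1/\epsilon)$ FFTs, uniformly in the blur, the data and the regularization parameter. The entropy distance removes the power of $N$ from the iteration count, and inequality (4.5) keeps the cost of each iteration nearly linear.

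The result concerns randomized algorithms in exact arithmetic. We have not optimized the logarithmic factors or tested the method numerically, and our evidence that the exponent of $1/\epsilon$ is optimal is conditional. Nonperiodic boundaries and spatially varying blurs remain open.
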